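\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ambiguous Language and the Attainability of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium analysis presumes that players read the description of a game in the same way. We ask whether it is enough that they read it in \emph{almost} the same way. Two players have a common prior on a finite state space. Each knows only her own interpretation of the propositions that describe the payoffs, and the two interpretations agree outside an event of probability $\epsilon$. We give a game with two actions per player and a small constant $\eta>0$ with the following property. For every $\epsilon>0$ and every $k$, there is a finite information structure on which no convention reliably produces an ex ante $\eta$-equilibrium, even with a public lottery, unlimited computation, and $k$ bits of preplay communication. Only one proposition need be ambiguous. For this game, we also determine which propositional assumptions about the players' effects on each other remove the problem: exactly those that make the two effects always equal or always opposite.
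\end{abstract}

\section{Introduction}

A standard account of how players come to play an equilibrium is that they follow a convention (Lewis 1969). Each applies the same rule to the same description of the game, and so each correctly anticipates what the other will do. But descriptions are given in a language, and people rarely interpret a language in exactly the same way. Two firms may agree on the probability of every contingency and still draw the line between ``profitable'' and ``unprofitable'' projects in slightly different places.

Halpern and Kets (2012, 2014, 2015) model such \emph{ambiguity} by giving each player her own interpretation of the primitive propositions. They show that Aumann's (1976) agreement theorem fails in this model, but that it fails gradually. Roughly, if the players interpret a proposition differently only on an event of prior probability $\epsilon$, then they cannot agree to disagree about it by more than $\epsilon$, however large the state space. This suggests that a common interpretation is a harmless idealization when ambiguity is small. We ask whether what is true of beliefs is also true of behavior. If ambiguity is small, can the players play something close to an equilibrium?

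There is good reason to expect so. We measure a player's regret ex ante, so changing the payoffs on an event of probability $\epsilon$ changes it by only $O(\epsilon)$. Each player can therefore compute, from her own interpretation alone, a strategy profile that is almost an equilibrium for both. The players only have to settle on the same one. Any fixed rule may have borderline cases, but a public lottery can make those unlikely, and a short conversation might be expected to resolve the rest. Indeed, players with a common prior can approximately agree on a probability after a conversation whose length does not depend on the state space (Aaronson 2005).

We show that this expectation is wrong. We consider a game in which two players decide whether to invest, and whose payoffs are described by four primitive propositions. Our main result, Theorem~\ref{thm:main}, gives a constant $\eta>0$ and finite common-prior information structures $F_1,F_2,\ldots$ such that, for each $\epsilon\in(0,1/20]$, the following holds for a suitable distribution on pairs of interpretations over $F_d$. The interpretations differ on a single proposition, and only on an event of probability at most $\epsilon$. Yet if each player knows only her own interpretation, then every convention that uses a public lottery and $k$ bits of preplay communication reaches an $\eta$-equilibrium with probability at most
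\[
2^{k+2}e^{-\epsilon^2d/16}.
\]
The constant $\eta$ is small and the structures are large, but $\eta$ does not depend on $\epsilon$, $k$, or $d$. Thus, the regret that can be guaranteed on all finite structures is $0$ when there is no ambiguity, and is bounded away from $0$ as soon as there is any.

The need to choose among several equilibria does not by itself cause this failure. If the effects of the players' investments on each other are always equal, as in a coordination game, or always opposite, then a lottery alone makes expected regret vanish with $\epsilon$, uniformly over all structures. Under every other propositional assumption about the two effects, the impossibility holds (Corollary~\ref{cor:dichotomy}).

The idea of the proof is to make equilibrium magnify differences in interpretation. The ambiguous proposition says that a random point of $\R^d$ lies on the positive side of a hyperplane, and the players have slightly different normal vectors $u$ in mind. In every approximate equilibrium, both strategies encode, to within a unit, the same vector $z$. This vector need only be roughly equal to a huge multiple of $u$. So each player knows many acceptable values of $z$, but in high dimension the players cannot pick the same one. Most of the work goes into excluding approximate equilibria that encode nothing, without letting $\eta$ depend on the magnification.

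It is well known that events of small probability can destroy a given exact equilibrium (Rubinstein 1989; Kajii and Morris 1997). In those examples the original profile survives as an approximate equilibrium in the ex ante sense, as it does here. Simon and Tomkowicz (2018) give a three-player game on an infinite state space with no measurable ex ante approximate equilibrium. Our structures are finite, so equilibria exist. Communication lower bounds for approximate equilibrium (Babichenko and Rubinstein 2017; G\"o\"os and Rubinstein 2018) concern players who do not know each other's payoffs, whereas ours know the entire game to an accuracy far finer than $\eta$. The PCP-for-PPAD conjecture of Babichenko, Papadimitriou, and Rubinstein (2016), of which a proof was recently announced (OpenAI 2026), concerns the cost of computing an approximate equilibrium. Our players compute for free, and we do not use that result.

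Closest in spirit is the work of Ghazi et al.\ (2016) on communication between parties who have slightly different functions in mind, and work on algorithms that should give nearly the same output on nearby inputs (Impagliazzo et al.\ 2022; Fleming and Yoshida 2024). Fleming and Yoshida use probabilistically checkable proofs to rule out such algorithms for certain optimization problems. We know of no earlier result of this kind for equilibria of a fixed game. The techniques that we borrow are credited where they are used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:positive} treats the cases where small ambiguity does little harm, and Section~\ref{sec:negative} proves the impossibility theorem. Section~\ref{sec:priors} carries it over to heterogeneous priors, and Section~\ref{sec:discussion} discusses its limits.

\section{Syntax and Semantics}\label{sec:model}

\subsection{Syntax}

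There are two players, 1 and 2. When $i$ denotes one of them, $j$ denotes the other. Each player either invests ($a_i=1$) or does not ($a_i=0$). The language has four primitive propositions, $p_1,p_2,q_1,q_2$. We read $p_i$ as ``$i$'s project is profitable on its own'' and $q_i$ as ``$j$'s investment helps $i$'s project''. We identify \textbf{true} with $1$ and \textbf{false} with $-1$. In the \emph{investment game}, player $i$'s payoff is
\[
a_i(p_i+a_jq_i).
\]
A \emph{background assumption} is a propositional formula $\psi$ in $q_1$ and $q_2$. We have no need for modal operators, since we allow arbitrary rules of behavior, including all those that can be expressed with them.

\subsection{Structures and equilibria}

A \emph{frame} is a tuple $F=(\Omega,\Pi_1,\Pi_2,\nu)$, where $\Omega$ is a finite set of states, $\Pi_i$ is $i$'s information partition, and $\nu$ is a common prior with full support. An \emph{interpretation} $\pi$ gives a truth assignment at each state, and so turns each primitive proposition $p$ into a random variable $p^\pi$ with values $\pm1$. A \emph{structure} over $F$ is a tuple $M=(F,\pi_1,\pi_2)$, where $\pi_i$ is $i$'s interpretation. It is \emph{$\epsilon$-ambiguous} if $\nu(\pi_1\ne\pi_2)\le\epsilon$. It is a \emph{$\psi$-structure} if $\psi$ is true at all states under both interpretations.

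A \emph{strategy} for $i$ is a $\Pi_i$-measurable function $\sigma_i:\Omega\to[0,1]$, giving the probability that she invests. Under the interpretation $\pi$, her \emph{gain} from investing and her \emph{regret} at the profile $\sigma$ are
\[
\Gamma_i^\pi(\sigma)=\E[p_i^\pi+\sigma_jq_i^\pi\mid\Pi_i],
\qquad
\reg_i^\pi(\sigma)=\max_{\sigma_i'}\E[(\sigma_i'-\sigma_i)\Gamma_i^\pi(\sigma)].
\]
The profile $\sigma$ is an \emph{$\eta$-equilibrium} of $M$ if $\reg_i^{\pi_i}(\sigma)\le\eta$ for $i=1,2$.

Changing $\pi$ on an event of probability $\epsilon$ changes regret by at most $4\epsilon$. So it matters little whose interpretation is used to evaluate a profile. In particular, if $M$ is $\epsilon$-ambiguous, then every exact equilibrium of $(F,\pi_i,\pi_i)$ is a $4\epsilon$-equilibrium of $M$.

\subsection{Conventions}

Under the outermost-scope semantics of Halpern and Kets (2012), player $i$ reasons as if the structure were $(F,\pi_i,\pi_i)$. Her strategy is then a function of $F$ and $\pi_i$. The same is true of a player who is aware of the ambiguity, but does not know $\pi_j$. We give the players two further resources.

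\begin{definition}
A \emph{$k$-bit convention} for $F$ is a random family of maps $\sigma_1^{\mathsf m},\sigma_2^{\mathsf m}$, indexed by messages $\mathsf m\in\{0,1\}^k$, where $\sigma_i^{\mathsf m}$ takes interpretations to strategies for $i$. A realization of the convention \emph{$\eta$-succeeds} at $M=(F,\pi_1,\pi_2)$ if, for at least one message $\mathsf m$, the profile $(\sigma_1^{\mathsf m}(\pi_1),\sigma_2^{\mathsf m}(\pi_2))$ is an $\eta$-equilibrium of $M$.
\end{definition}

The randomness is a public lottery, independent of the state and the interpretations. The message can be thought of as a public announcement by a helper who knows both interpretations. In particular, it can be the transcript of a conversation held before the state is drawn.

\begin{example}
Suppose that the players have no information, and that under $\pi_i$ both $q_1$ and $q_2$ have mean $1/2$, while both $p_1$ and $p_2$ have mean $-x_i$. Consider the rule ``invest iff $x_i<1/4$''. If $x_1$ and $x_2$ lie just on either side of $1/4$, then each player has regret about $1/4$, however small the ambiguity. Now let the lottery choose the threshold uniformly from $[0,1/2]$. In an $\epsilon$-ambiguous structure we have $|x_1-x_2|\le2\epsilon$, so the players reach an exact equilibrium with probability at least $1-4\epsilon$.
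\end{example}

We want to know when a guarantee like this one holds regardless of the frame.

\begin{definition}
A background assumption $\psi$ \emph{tolerates ambiguity} if for every $\eta>0$ there are $\epsilon>0$ and $k$ such that every frame has a $k$-bit convention that $\eta$-succeeds with probability at least $1-\eta$ at each $\epsilon$-ambiguous $\psi$-structure over that frame.
\end{definition}

\section{When small ambiguity is harmless}\label{sec:positive}

If $q_1\Leftrightarrow q_2$ always holds, then the investment game is a potential game (Monderer and Shapley 1996). If $q_1\Leftrightarrow\neg q_2$ always holds, then it is strategically equivalent to a zero-sum game. In both cases each player can simulate a bounded number of steps of gradient ascent. The estimates are standard; for the zero-sum case, see Zinkevich (2003).

\begin{proposition}\label{prop:positive}
Suppose that $\psi$ implies $q_1\Leftrightarrow q_2$ or implies $q_1\Leftrightarrow\neg q_2$. For every $n\ge1$, every frame has a $0$-bit convention under which the expected sum of the players' regrets is at most $13/\sqrt n+9\cdot2^n\sqrt\epsilon$ at each $\epsilon$-ambiguous $\psi$-structure.
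\end{proposition}

\begin{proof}
View profiles as elements of $L^2(\Pi_1)\oplus L^2(\Pi_2)$. They form a convex set of diameter $\sqrt2$. Fix $\pi$ and let $\Gamma=(\Gamma_1^\pi,\Gamma_2^\pi)$. This map is $1$-Lipschitz, $\|\Gamma(\sigma)\|\le\sqrt8$, and the sum of the regrets at $\sigma$ is $\max_{\sigma'}\ip{\Gamma(\sigma)}{\sigma'-\sigma}$. For a step size $\gamma\le1$, let $\sigma^0=0$ and let $\sigma^{t+1}$ be the profile nearest to $\sigma^t+\gamma\Gamma(\sigma^t)$.

If $q_1^\pi=q_2^\pi$, take $\gamma=1$ and put $\Delta_t=\sigma^{t+1}-\sigma^t$. Since $\sigma^{t+1}$ is a projection,
\[
\ip{\Gamma(\sigma^t)-\Delta_t}{\sigma'-\sigma^{t+1}}\le0\quad\text{for all profiles }\sigma'.
\]
It follows that the sum of the regrets at $\sigma^t$ is at most $(\sqrt2+\sqrt8)\|\Delta_t\|$, and that $\ip{\Gamma(\sigma^t)}{\Delta_t}\ge\|\Delta_t\|^2$. Now $\Gamma$ is the gradient of $\E[\sigma_1p_1^\pi+\sigma_2p_2^\pi+\sigma_1\sigma_2q_1^\pi]$. This potential starts at $0$, never exceeds $3$, and increases by at least $\|\Delta_t\|^2/2$ at step $t$. Hence $\sum_t\|\Delta_t\|^2\le6$. Let the lottery choose $t$ uniformly from $\{0,\ldots,n-1\}$, and put $\sigma(\pi)=\sigma^t$. The expected sum of the regrets is at most $13/\sqrt n$.

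If $q_1^\pi=-q_2^\pi$, take $\gamma=1/\sqrt n$. Summing the inequalities
\[
\|\sigma^{t+1}-\sigma'\|^2\le\|\sigma^t-\sigma'\|^2-2\gamma\ip{\Gamma(\sigma^t)}{\sigma'-\sigma^t}+8\gamma^2
\]
shows that the average of $\ip{\Gamma(\sigma^t)}{\sigma'-\sigma^t}$ over $t<n$ is at most $5/\sqrt n$. This expression is affine in $\sigma^t$, because its quadratic terms cancel. So the sum of the regrets at the average $\sigma(\pi)$ of $\sigma^0,\ldots,\sigma^{n-1}$ is at most $5/\sqrt n$.

In either case, let $i$ play her part of $\sigma(\pi_i)$. Since $\|\Gamma^{\pi_1}(\sigma)-\Gamma^{\pi_2}(\sigma)\|\le6\sqrt\epsilon$, induction on $t$ gives $\|\sigma(\pi_1)-\sigma(\pi_2)\|\le6\cdot2^n\sqrt\epsilon$. A player's regret is $1$-Lipschitz in the other's strategy, and the bound follows.
\end{proof}

\section{When no ambiguity is small enough}\label{sec:negative}

\begin{theorem}\label{thm:main}
Suppose that $\psi$ implies neither $q_1\Leftrightarrow q_2$ nor $q_1\Leftrightarrow\neg q_2$. There are a constant $\eta>0$ and frames $F_1,F_2,\ldots$ such that, for every $d\ge1$ and $\epsilon\in(0,1/20]$, there is a distribution on $\epsilon$-ambiguous $\psi$-structures over $F_d$ with the following properties.
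\begin{itemize}
\item[(a)] The two interpretations agree on all but one of the primitive propositions.
\item[(b)] For every $k$, every $k$-bit convention $\eta$-succeeds with probability at most $2^{k+2}e^{-\epsilon^2d/16}$, where the probability is over the structure and the lottery.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
A background assumption tolerates ambiguity iff it implies $q_1\Leftrightarrow q_2$ or implies $q_1\Leftrightarrow\neg q_2$.
\end{corollary}

\begin{proof}
For one direction, choose $n$ and then $\epsilon$ so that the bound in Proposition~\ref{prop:positive} is at most $\eta^2$, and apply Markov's inequality. For the other, take $d$ large in Theorem~\ref{thm:main}.
\end{proof}

We now prove the theorem. Section~\ref{sec:circuits} shows that the investment game can express a wide class of fixed-point problems. Sections~\ref{sec:waves}--\ref{sec:map} construct a problem in this class whose solutions all encode a magnified interpretation. Section~\ref{sec:finish} shows that the players cannot agree on a solution.

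All functions below are measurable functions on probability spaces, and $\|\cdot\|$ is the $L^2$ norm. Tuples of functions have the direct-sum Hilbert norm. A complex function counts as a pair of real functions, and a number counts as a function on a one-point space. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm. We write $s^+=\max(s,0)$ and $[s]=\min(s^+,1)$.

\subsection{From fixed points to equilibria}\label{sec:circuits}

A \emph{circuit} takes a tuple of bounded real functions as input and produces further functions, some of which are its outputs, by a finite sequence of gates. There are three kinds of gate.
\begin{description}
\item[C1.] Produce a fixed function with values in $[-1,1]$.
\item[C2.] From $f_1,\ldots,f_n$ on the same space, produce $\Lambda(f_1,\ldots,f_n)$, where $\Lambda:\R^n\to\R$ is continuous.
\item[C3.] From $f$ on $X'$, produce $x\mapsto\E[f(x')\mid x]$ on $X$, where $(x,x')$ is drawn from a coupling of the probability spaces $X$ and $X'$.
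\end{description}
Gates of the third kind can permute coordinates, add noise, take expectations, and lift a function to a product space.

The \emph{shape} of a circuit consists of its wiring and the functions $\Lambda$. The spaces, couplings, and fixed functions are not part of the shape. Given a shape and a bound on the inputs, the outputs are bounded and uniformly continuous in $L^2$, with a bound and a modulus that depend on nothing else. This is because C3 is a contraction, and for each $\delta>0$ we have $|\Lambda(s)-\Lambda(s')|\le\delta+K_\delta|s-s'|$ on any given bounded set.

Consider a family of maps between tuples of functions, all of whose inputs and outputs are bounded by one constant. The family is \emph{local} if for each $\delta>0$ there is a single shape such that every map in the family is within $\delta$ in $L^2$, throughout its domain, of some circuit of that shape. Compositions of local families are local. To see this, approximate the outer map first, and then approximate the inner map closely enough, truncating its outputs to their known bound.

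Simulating circuits by games is a familiar idea (Daskalakis, Goldberg, and Papadimitriou 2009). We need a version in which the accuracy depends only on the shape.

\begin{proposition}\label{prop:compile}
Consider a local family of maps $G(\mathbf x,Y)$. Here $\mathbf x$ ranges over all tuples of $[-1,1]$-valued functions on given spaces, $Y$ ranges over the $\pm1$-valued functions on a given space, and $G(\mathbf x,Y)$ is a tuple of the same kind as $\mathbf x$. (The spaces may depend on $G$.) Suppose that each $G$ has relatively compact range.

For every $\delta>0$ there is $\eta>0$ such that the following holds for every $G$ in the family, every finite set $\Y$ of functions $Y$, and every $c\in\{\pm1\}$. There are a frame $F$, interpretations $\pi^Y$ for $Y\in\Y$ in which $q_2$ always has the value $c$, and maps $\mathbf x_i$ from $i$'s strategies to tuples, such that
\begin{itemize}
\item[(a)] $\pi^Y$ and $\pi^{Y'}$ differ only on $p_1$, and $\nu(\pi^Y\ne\pi^{Y'})\le\Pr(Y\ne Y')$;
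\item[(b)] if $\sigma$ is an $\eta$-equilibrium of $(F,\pi^Y,\pi^{Y'})$, then
\[
\|\mathbf x_1(\sigma_1)-\mathbf x_2(\sigma_2)\|\le\delta
\quad\text{and}\quad
\|\mathbf x_2(\sigma_2)-G(\mathbf x_2(\sigma_2),Y)\|\le\delta.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Simplifying the gates.} Choose a shape that approximates the family within $\delta/8$, with outputs in $[-1,1]$. Every continuous function on a compact subset of $\R^n$ is a uniform limit of linear combinations of functions $s\mapsto[\ip ws+b]$ (Cybenko 1989). Replace each $\Lambda$ by such a combination, and rescale all functions affinely so that they take values in $[0,1]$, using $s\mapsto(1+s)/2$ for inputs and outputs. Up to this rescaling, we get a circuit within $\delta/4$ of $G$ whose gates all have the form
\begin{equation}\label{eq:gate}
f_j=[t_j(f)],\qquad t_j(f)(x)=b_j(x)+\sum_lw_{jl}\,\E[f_l(x')\mid x],
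\end{equation}
with one coupling for each pair $(j,l)$. The number of gates, and a bound $\bar w$ on all $|b_j|$ and $|w_{jl}|$, are independent of $G$. We treat $Y$ as a gate with $b_j=(1+Y)/2$. No other $b_j$ depends on $Y$.

\emph{Making the spaces finite.} By compactness, the spaces underlying $\mathbf x$ have finite partitions such that the associated conditional expectation $P$ moves each point in the range of $G$ by at most $\delta/4$. Restrict $\mathbf x$ to be constant on the cells, and restrict $Y$ to $\Y$. The inputs now range over a compact set, and so does each $t_j(f)$.

Given $\delta'>0$, choose a finite partition of the space of gate $j$ such that conditioning on it moves all these functions $t_j(f)$ by at most $\delta'$. For the gate $Y$, use the partition generated by $\Y$. Replace each space by its set of cells, each coupling by its image, and each $b_j$ by its conditional expectation. Gate $j$ now computes $[\E[t_j(f)\mid\text{cell}]]$. By induction along the circuit, the outputs change by at most $\delta/4$ if $\delta'$ is small enough.

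Finally, add equations saying that $\mathbf x$ equals $P$ applied to the outputs. These also have the form (\ref{eq:gate}). We now have $n$ equations in $n$ unknown functions on finite spaces $X_1,\ldots,X_n$, with $n$ and $\bar w$ independent of $G$. For an exact solution, the part $\mathbf x$ satisfies $\|\mathbf x-G(\mathbf x,Y)\|\le3\delta/4$. The gates are Lipschitz with a constant depending only on $n$ and $\bar w$. So another induction along the circuit gives $\delta_1\in(0,\delta/2]$, independent of $G$, such that
\begin{equation}\label{eq:residual}
\|f-[t(f)]\|\le\delta_1\quad\text{implies}\quad\|\mathbf x-G(\mathbf x,Y)\|\le\delta.
\end{equation}

\emph{The frame.} Divide $[0,1]$ into equal intervals, and let $S$ be the set of their midpoints. Independently, draw $j,l$ uniformly from $\{1,\ldots,n\}$, draw $s,s'$ uniformly from $S$, and toss a coin that lands heads with probability $\theta$.
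\begin{itemize}
\item After heads, draw $(x,x')$ from the coupling for $(j,l)$. Player 1 is told $(j,x,s)$ and player 2 is told $(l,x',s')$.
\item After tails, draw $x$ from $X_j$. Player 1 is told $(j,x,s)$ and player 2 is told $(j,x,s')$.
\end{itemize}
Each player's signal is independent of the coin.

Suppose first that $c=1$, and let $Z=(n+1)\bar w+1$. Conditional on all these draws, let $p_2$ have mean $-s'$. Let $p_1$ and $q_1$ have means $(b_j(x)-s)/Z$ and $nw_{jl}/Z$ after heads, and mean $0$ after tails. To obtain these means, draw one more variable uniformly from $[-1,1]$, and make a proposition true when the variable is below the required mean. Only finitely many means occur as $Y$ ranges over $\Y$, so this variable can be replaced by a finite one. Discard states of probability $0$. This defines $F$ and $\pi^Y$, and (a) holds.

\emph{Its equilibria.} Let $\bar f_j(x)$ and $f_j(x)$ be the averages over $s\in S$ of $\sigma_1(j,x,s)$ and $\sigma_2(j,x,s)$, respectively. At the signal $(j,x,s)$, the gains of players 1 and 2 are
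\[
\frac\theta Z\bigl(t_j(f)(x)-s\bigr)\qquad\text{and}\qquad\tilde f_j(x)-s,
\]
where $\tilde f_j(x)\in[0,1]$ is player 2's expectation of $\sigma_1$. It does not depend on $s$, and it is within $\theta$ of $\bar f_j(x)$.

For any real $t$ and any $a:S\to[0,1]$ with average $\bar a$, we have
\[
\E_s\bigl((t-s)^+-a(s)(t-s)\bigr)
\ge\Bigl(t[t]-\frac{[t]^2}2\Bigr)-\Bigl(t\bar a-\frac{\bar a^2}2\Bigr)-\frac1{|S|}
\ge\frac{([t]-\bar a)^2}2-\frac1{|S|}.
\]
For the first inequality, compare the averages with integrals over $[0,1]$, extending $a$ to a step function. The second holds because $[t]$ maximizes the strongly concave function $y\mapsto ty-y^2/2$ on $[0,1]$. In an $\eta$-equilibrium, therefore,
\[
\|\bar f-[t(f)]\|^2\le2n\Bigl(\frac{Z\eta}\theta+\frac1{|S|}\Bigr),
\qquad
\|f-\tilde f\|^2\le2n\Bigl(\eta+\frac1{|S|}\Bigr).
\]
Choose $\theta$ small, $|S|$ large, and then $\eta$ small, all independently of $G$, so that $\|f-\bar f\|\le\delta_1$ and $\|f-[t(f)]\|\le\delta_1$. Read $\mathbf x_1$ from $\bar f$ and $\mathbf x_2$ from $f$. Then (b) follows from (\ref{eq:residual}).

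If $c=-1$, give $p_2$ mean $s'$, and use $b_j+\sum_lw_{jl}$ and $-w_{jl}$ in place of $b_j$ and $w_{jl}$ in the means of $p_1$ and $q_1$. Define $f$ by averaging $1-\sigma_2$. Both regrets are then given by the same expressions as before.
\end{proof}

\subsection{Encoding a vector}\label{sec:waves}

Give $\R^d$ the standard Gaussian measure, and let $\D$ be the set of functions from $\R^d$ to the closed complex unit disk. We encode $z\in\R^d$ by the \emph{wave} $e_z(g)=e^{\ii\ip zg}$. We need to test whether a function is near a wave and, if it is, to move it nearer. The model for this is the self-testing and self-correction of Blum, Luby, and Rubinfeld (1993). All constants in this subsection, including those implicit in $O(\cdot)$, are independent of $d$. Error terms for functions are measured in $L^2$.

We use the following standard facts (O'Donnell 2014, Chapters 8--11). The noise operator is $U_\rho f(g)=\E[f(g')\mid g]$, where the coordinates of $g$ and $g'$ form independent pairs with correlation $\rho$. It multiplies the degree-$n$ Hermite component $f^{(n)}$ by $\rho^n$, so it is compact if $|\rho|<1$. On the discrete cube it acts in the same way on Fourier components. In both settings, hypercontractivity gives
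\begin{equation}\label{eq:hyper}
\E|f(g)f'(g')|\le\|f\|_{1+|\rho|}\|f'\|_{1+|\rho|},
\qquad
\|U_{1/2}f\|_4\le\|f\|.
\end{equation}
In particular, suppose that $|\kappa|,|\kappa'|\le2$, that $\|\kappa\|,\|\kappa'\|\le r$, and that $\rho=\pm1/2$. Since $\E|\kappa|^3\le2r^2$, we get
\begin{equation}\label{eq:product}
\bigl\||\kappa|^2\bigr\|_{3/2}\le(2r^2)^{2/3},
\qquad
\|\kappa(g)\kappa'(g')\|\le(2r^2)^{2/3}.
\end{equation}
Direct computation gives $\ip{e_z}{e_{z'}}=e^{-|z-z'|^2/2}$ and $U_\rho e_z=e^{-(1-\rho^2)|z|^2/2}e_{\rho z}$. From the first identity,
\begin{equation}\label{eq:wave}
\tfrac12\min(|z-z'|,1)\le\|e_z-e_{z'}\|\le|z-z'|.
\end{equation}

Let $g_1,g_2,g_3$ be jointly Gaussian standard vectors with pairwise correlation $-1/2$, so that $g_1+g_2+g_3=0$. For $f\in\D$, define
\[
T(f)=1-\bigl|\E f(g_1)f(g_2)f(g_3)\bigr|.
\]
This function vanishes on waves, and is $3$-Lipschitz in both $L^1$ and $L^2$.

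\begin{lemma}\label{lem:test}
There is a constant $K$ such that $\inf_{|c|=1,\,z}\|f-ce_z\|\le K\sqrt{T(f)}$ for all $f\in\D$.
\end{lemma}

\begin{proof}
For a triple $(f_1,f_2,f_3)$ of functions of modulus $1$, put
\[
D=1-\Bigl|\E\prod_jf_j(g_j)\Bigr|^2,
\qquad
\Delta=\inf_{|c_j|=1,\,z}\ \max_j\|f_j-c_je_z\|.
\]
We first show that, for some constant $K_0$,
\begin{equation}\label{eq:gap}
\Delta\le K_0(\sqrt D+\Delta^{4/3}).
\end{equation}
Neither $D$ nor $\Delta$ changes if each $f_j$ is divided by $c_je_z$. So for any $r\in(\Delta,3]$ we may assume that $f_j=1+\kappa_j$ with $\|\kappa_j\|\le r$. By (\ref{eq:product}), $\prod_jf_j(g_j)=1+\sum_j\kappa_j(g_j)+O(r^{4/3})$. The left side has variance $D$, so $\sum_j\kappa_j(g_j)$ has standard deviation at most $\sqrt D+O(r^{4/3})$. With $\rho_n=(-1/2)^n$, its variance is
\[
\sum_{n\ge1}\Bigl((1-\rho_n)\sum_j\|\kappa_j^{(n)}\|^2+\rho_n\Bigl\|\sum_j\kappa_j^{(n)}\Bigr\|^2\Bigr).
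\]
Each term with $n\ge2$ is at least $\frac34\sum_j\|\kappa_j^{(n)}\|^2$. The term with $n=1$ equals $\frac32\sum_j\|\kappa_j^{(1)}-\ip wg\|^2$, where $w\in\mathbb C^d$ and $\ip wg$ is the average of the three linear parts. Hence
\[
\kappa_j=b_j+\ip wg+O(\sqrt D+r^{4/3}),
\]
where $b_j=\E\kappa_j$ and $|b_j|,|w|\le r$. Since $|f_j|=1$, we have $\re\kappa_j=-|\kappa_j|^2/2$. By (\ref{eq:product}) and H\"older's inequality, $|\re b_j|$ and $|\re w|$ are $O(r^{4/3})$. Also,
\[
e^{\ii\im b_j}e_{\im w}=1+\ii\im b_j+\ii\ip{\im w}g+O(r^2).
\]
So $f_j$ is within $O(\sqrt D+r^{4/3})$ of $e^{\ii\im b_j}e_{\im w}$. Letting $r$ decrease to $\Delta$ proves (\ref{eq:gap}). With $r_0=(2K_0)^{-3}$, it follows that
\begin{equation}\label{eq:gap2}
\Delta\le r_0\quad\text{implies}\quad\Delta\le2K_0\sqrt D.
\end{equation}

We remove the hypothesis $\Delta\le r_0$ by a continuous deformation, in the style of stochastic localization (Eldan 2013). Suppose that $f$ is continuous and has modulus $1$. Let $(\beta_1(t),\beta_2(t),\beta_3(t))$ be a Brownian motion from $0$ that at time $1$ has the law of $(g_1,g_2,g_3)$. For $t\in[0,1]$, let $D_t$ and $\Delta_t$ be the quantities above for the triple
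\[
f_j^t(g)=f\bigl(\beta_j(t)+\sqrt{1-t}\,g\bigr).
\]
Then $1-D_t$ is the squared modulus of the martingale obtained by conditioning $\prod_jf(\beta_j(1))$ on the past at time $t$. So $D_t$ is a nonnegative continuous supermartingale. By the maximal inequality, there is a sample path on which $D_t\le2D_0$ for all $t$. On this path $\Delta_t$ is continuous, by dominated convergence, and $\Delta_1=0$.

If $2K_0\sqrt{2D_0}<r_0$, then (\ref{eq:gap2}) shows that $\Delta_t$ never equals $r_0$. Hence $\Delta_0<r_0$, and so $\Delta_0\le2K_0\sqrt{D_0}$. Otherwise $D_0$ is bounded below by a constant, and $\Delta_0=O(\sqrt{D_0})$ trivially. Since $D_0\le2T(f)$, the lemma holds for $f$.

By density it holds for all $f$ of modulus $1$. For general $f\in\D$, we have $\E|f|\ge1-T(f)$. So $f/|f|$, taken to be $1$ where $f=0$, is within $T(f)$ of $f$ in $L^1$ and within $\sqrt{T(f)}$ in $L^2$. It satisfies $T(f/|f|)\le4T(f)$, and the lemma follows.
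\end{proof}

For $a\in[0,1]$ and an independent standard Gaussian $g'$, define
\[
B_af(g)=\E_{g'}\Bigl[f\bigl(\tfrac a2g+\sqrt{1-a^2/4}\,g'\bigr)\,
\overline{f\bigl(-\tfrac a2g+\sqrt{1-a^2/4}\,g'\bigr)}\Bigr].
\]
This is a $2$-Lipschitz map from $\D$ to $\D$, and $B_ae_z=e_{az}$. Let $N(s)=s/\max(|s|,1/2)$ for complex $s$, and let $Cf=N(B_1f)$. Then $C$ is a $4$-Lipschitz map from $\D$ to $\D$.

\begin{lemma}\label{lem:correct}
There is a constant $r_*\in(0,1/100]$ with the following property. If $f\in\D$, $|c|=1$, and $\|f-ce_z\|\le r\le r_*$, then for each $m\ge1$ there is $z'$ with $|z'-z|\le2r$ and $\|C^mf-e_{z'}\|\le2^{-m}r$.
\end{lemma}

\begin{proof}
It suffices to find $w$ with $|w|\le r$ and $\|Cf-e_{z+w}\|\le r/2$, and then iterate. Since $C(ce_zf)=e_zCf$, we may assume that $f=1+\kappa$ with $\|\kappa\|\le r$. The two arguments in the definition of $B_1$ have correlation $1/2$. So (\ref{eq:product}) gives $B_1f=1+\kappa^*+O(r^{4/3})$, where
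\[
\kappa^*(g)=U_{1/2}\kappa(g)+\overline{U_{1/2}\kappa(-g)}.
\]
By (\ref{eq:hyper}), $\|\kappa^*\|_4\le2r$. Since $N$ is Lipschitz and $N(1+s)=1+\ii\im s+O(|s|^2)$ for all $s$, we get $Cf=1+\ii\im\kappa^*+O(r^{4/3})$. Now
\[
\im\kappa^*=\sum_{n\text{ odd}}2^{1-n}(\im\kappa)^{(n)}.
\]
The first term is $\ip wg$ for a real vector $w$ with $|w|\le r$. The others together have norm at most $r/4$. Thus $\|Cf-e_w\|\le r/4+O(r^{4/3})$, which is at most $r/2$ if $r_*$ is small enough.
\end{proof}

\subsection{A clock}\label{sec:clock}

We next construct a clock with sites $0,\ldots,L$, where $L\ge3$, using shapes that do not depend on $L$. When told to run forward, it can rest only at $L$. When told to run backward, it can rest only at $0$. Long paths are used to exclude approximate fixed points by Lin and Sternfeld (1985) and by Hirsch, Papadimitriou, and Vavasis (1989). We represent sites by the long code of Bellare, Goldreich, and Sudan (1998).

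For $x\in\R^{\{0,\ldots,L\}}$, let $\ell_x(\xi)=\sum_tx_t\xi_t$, where $\xi$ is uniform on $\{\pm1\}^{\{0,\ldots,L\}}$. Let $\one_t$ be the $t$th unit vector. A \emph{position} is a probability vector supported on one site or on two adjacent sites. For a probability vector $\lambda$, let
\[
V(\lambda)=\sum_{|t-t'|\ge2}\lambda_t\lambda_{t'},
\]
which is $0$ if $\lambda$ is a position. Define linear maps by $S_+\one_t=\one_{\min(t+1,L)}$ and $S_-\one_t=\one_{\max(t-1,0)}$. For a \emph{velocity} $v\in[-1,1]$, let $S_v=(1-|v|)I+v^+S_++(-v)^+S_-$.

Given a $[-1,1]$-valued function $\phi$ on the cube and a velocity $v$, put
\[
x_t=\E[\phi(\xi)\xi_t],\qquad w_t=\bigl((S_vx)_t-0.3\bigr)^+.
\]
Let $Q(\phi,v)$ be the probability vector obtained from $w/\max(|w|_1,0.01)$ by placing any missing mass at site $0$.

\begin{lemma}\label{lem:clock}
Write $\lambda=Q(\phi,v)$. The maps $(\phi,v)\mapsto(\ell_\lambda,V(\lambda))$, for $L\ge3$, form a local family. If $\|\phi-\ell_\lambda\|\le\delta\le10^{-3}$, then the following hold.
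\begin{itemize}
\item[(a)] If $v\le-1+\delta$, then $\lambda=\one_0$.
\item[(b)] If $V(\lambda)\le10^{-5}$, then $\lambda$ is a position.
\item[(c)] If $V(\lambda)\le10^{-5}$ and $v\ge1-\delta$, then $\lambda=\one_L$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $\rho>0$, the function $(U_\rho\phi-U_{-\rho}\phi)/(2\rho)$ is within $\rho^2$ of $\ell_x$. The maps $S_\pm$ are cyclic shifts plus corrections involving only $x_0$ and $x_L$, and $S_v$ has norm at most $\sqrt2$. So a circuit whose shape depends only on $\rho$ computes a function $\chi$ within $\rho^2$ of $\ell_{S_vx}$, with $\|\chi\|\le2$. Let $(s_J)$ be the Fourier coefficients of $\chi$.

Choose a polynomial $P$ with $|(s-0.3)^+-s^2P(s)|\le\rho s^2$ on $[-2,2]$. The convolution $\xi\mapsto\E_{\xi'}[\chi(\xi\xi')\chi'(\xi')]$ is computed by a circuit, and it multiplies Fourier coefficients. A fixed combination of convolution powers of $\chi$ therefore has coefficients $s_J^2P(s_J)$. Their sum is a fixed combination of inner products of convolution powers with $\chi$.

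The sequence $(s_J^2P(s_J))$ is within $4\rho$ of $((s_J-0.3)^+)$ in $\ell^1$. The latter is within $10\rho^2$ of $w$ in $\ell^1$, since the two are within $\rho^2$ in $\ell^2$ and together have fewer than $100$ nonzero entries. Thus $\ell_w$ and $|w|_1$, which are bounded by $7$, are local, and hence so is $\ell_\lambda$. Finally, $V(\lambda)=1-\sum_t\lambda_t^2-2\sum_{t<L}\lambda_t\lambda_{t+1}$ is computed from the inner products of $\ell_\lambda$ with itself, its cyclic shift, $\xi_0$, and $\xi_L$.

Now suppose that $\|\phi-\ell_\lambda\|\le\delta$. Then every coordinate of $S_vx$ is within $2\delta$ of the corresponding coordinate of $S_v\lambda$.

For (a), suppose that $t\ge1$ and $\lambda_t>0$. Then $w_t>0$, so $(S_-\lambda)_t>0.3-3\delta>0$. Hence $t<L$ and $\lambda_{t+1}>0$. There can be no largest such $t$, so there is none.

For (b), some three consecutive sites carry mass at least $1-V(\lambda)$, and the product of the two outer masses is at most $V(\lambda)$. So $\lambda$ is within $2\sqrt{V(\lambda)}<0.007$ of a position $\bar\lambda$ in total variation. It follows that $S_vx$ and $S_v\bar\lambda$ differ by less than $0.01$ in each coordinate. The vector $S_v\bar\lambda$ is supported on at most three consecutive sites, so some site has mass at least $1/3$. If there are three, the product of the outer masses has the form $\bar\lambda_t\bar\lambda_{t+1}|v|(1-|v|)\le1/16$, so one of them is at most $1/4$. Thus $w$ is supported on at most two adjacent sites, and $|w|_1>0.01$. So $\lambda=w/|w|_1$ is a position.

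For (c), we again have $\lambda=w/|w|_1$. If $t<L$ and $\lambda_t>0$, then $(S_+\lambda)_t>0$, so $t\ge1$ and $\lambda_{t-1}>0$. There can be no smallest such $t$, so there is none.
\end{proof}

\subsection{Magnifying an interpretation}\label{sec:map}

For a unit vector $u\in\R^d$, let $Y_u(g)$ be the sign of $\ip ug$. The affine map $z\mapsto(1-1/R)z+\alpha u$ has the fixed point $\alpha Ru$, and we can apply this map to waves. But the resulting map on $\D$ also has fixed points, such as $0$, that are far from all waves. To exclude them, we let the clock slowly deform a constant map into this one. The clock runs forward if the function passes the test $T$, and backward if it fails. At site $0$ the function cannot fail, and correction ensures that the verdict is never in doubt. So the clock can rest only at $L$, and only at a function that passes.

Let $X=(\R^d)^{\{0,\ldots,L\}}$, with Gaussian measure. It has one block $g_t$ for each site $t$. For $h\in\D$, write $h^{[t]}$ for the function $h(g_t)$ on $X$.

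\begin{proposition}\label{prop:magnify}
There are constants $\alpha\in(0,1/2)$ and $\delta\in(0,10^{-3}]$ and a family of maps $G_{d,R}$, for $d\ge1$ and $R\ge2$, that satisfies the hypotheses of Proposition~\ref{prop:compile} and has the following property. The map $G_{d,R}$ acts on tuples $\mathbf x=(\phi,v,f)$, where $f$ is a complex function on $X$ and $L=\lceil R/\alpha\rceil$. If $u$ is a unit vector and $\|\mathbf x-G_{d,R}(\mathbf x,Y_u)\|\le\delta$, then there is $z\in\R^d$ with
\[
\|f-e_z^{[L]}\|\le\frac1{10}
\qquad\text{and}\qquad
\Bigl|\frac z{\alpha R}-u\Bigr|\le\frac1{10}.
\]
\end{proposition}

\begin{proof}
Choose $\tau\in(0,r_*]$ with $K\sqrt{3\tau}<r_*$. Put $\alpha=\tau/20$ and $\zeta=\alpha/200$. Choose $m$ with $2^{-m}\le\zeta/10$, and put $\delta=4^{-m}\zeta/100$. These are absolute constants. Given $R$, let $a_t=(1-1/R)t/L$, and choose $\rho\in(0,1)$ such that $\|U_\rho e_z-e_z\|\le\zeta$ whenever $|z|\le R$. The numbers $a_t$ and $\rho$ will enter only through couplings, so they do not affect shapes.

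\emph{The map at each site.} We have $U_{1/\sqrt2}Y_u(g)=2\mathcal N(\ip ug)-1$, where $\mathcal N$ is the standard normal distribution function. A fixed continuous function of this quantity equals $\ip ug$ truncated to a large fixed interval. So a circuit of fixed shape computes a function $e(Y)$ of modulus $1$ such that $\|e(Y_u)-e_{\alpha u}\|\le\zeta/2$. For $h\in\D$, define
\[
H_0h=1,\qquad
H_th=B_{a_t}C^mh\quad(0<t<L),\qquad
H_Lh=e(Y)\,B_{a_L}C^mh.
\]

\emph{Reading and writing.} When the clock is at the position $\lambda$, we store $h$ as $\sum_t\lambda_th^{[t]}$. Let $Af$ be the sum of $f$ and its two cyclic shifts by one block, minus $2\E f$. This linear operator has norm at most $3$. For a nonnegative vector $\lambda$ with $|\lambda|_1\le4$, let
\[
W_\lambda f=\E f+\sum_t\lambda_t\bigl(\E[f\mid g_t]-\E f\bigr).
\]
If $\lambda$ is a position and $\lambda_t>0$, then the support of $\lambda$ lies in $\{t-1,t,t+1\}$. Treating the constant and mean-zero parts of $h$ separately, we get
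\begin{equation}\label{eq:readwrite}
\E\Bigl[A\sum_{t'}\lambda_{t'}h^{[t']}\Bigm|g_t\Bigr]=h^{[t]},
\qquad
W_\lambda Ah^{[t]}=\sum_{t'}\lambda_{t'}h^{[t']}.
\end{equation}

The maps $(\ell_\lambda,f)\mapsto W_\lambda f$ are local for uniformly bounded $f$. To see this, draw $\xi$ from the cube, and put each $t$ with $\xi_t=1$ into a set $J$ independently with probability $\beta$. Let $g'$ agree with $g$ on the blocks in $J$ and be independent of it elsewhere. A circuit whose shape depends only on $\beta$ computes $(2/\beta)\E[\ell_\lambda(\xi)f(g')\mid g]$. Write $f=\sum_If_I$ for the orthogonal (Efron--Stein) decomposition, in which $f_I$ depends only on the blocks in $I$ and has mean zero in each of them. The operator just described multiplies $f_I$ by $(\beta/2)^{|I|-1}\sum_{t\in I}\lambda_t$. After adding $\E f$, it is therefore within $2\beta\|f\|$ of $W_\lambda f$.

\emph{Definition of $G_{d,R}$.} Given $(\phi,v,f)$ and $Y$, let $\lambda=Q(\phi,v)$. Let $\lambda^0$ and $\lambda^1$ be its restrictions to the even and the odd sites. Then $\ell_{\lambda^j}$ is a conditional expectation of $\ell_\lambda$, and $|\lambda^j|=\|\ell_{\lambda^j}\|$. Put
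\[
\hat\lambda^j=\frac{\lambda^j}{\max(|\lambda^j|,1/4)},
\qquad
\mu^0=\bigl[2|\lambda^0|-\tfrac12\bigr],
\qquad
\mu^1=1-\mu^0.
\]
The operations $T$, $C$, and $U_\rho$ make sense on the Gaussian space $X$. Let $B$ be defined on $X$ by the formula for $B_a$, using the parameter $a_t$ in block $t$. Let $\proj$ be the projection onto the unit disk. For $j=0,1$, define
\begin{align*}
f^j&=\proj\bigl(W_{\hat\lambda^j}Af\bigr),\\
\tilde f^j&=\hat\lambda_0^j+\bigl(1-\hat\lambda_0^j-\hat\lambda_L^j+\hat\lambda_L^j\,e(Y)^{[L]}\bigr)\,BC^mf^j,
\end{align*}
and then
\begin{align*}
f'&=U_\rho\proj\Bigl(\sum_j\mu^jW_\lambda A\tilde f^j\Bigr),&
\bar T&=\sum_j\mu^jT(f^j),\\
b&=2\cdot10^5\,V(\lambda)+\bar T/\tau,&
v'&=1-2[b-1].
\end{align*}
Let $G_{d,R}((\phi,v,f),Y)=(\ell_\lambda,v',f')$. This is a composition of a fixed number of local families, so it is local. Its real components take values in $[-1,1]$. Its range is relatively compact because $U_\rho$ is compact and the other components lie in a finite-dimensional space.

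These formulas have a simple meaning when $\lambda$ is a position. In that case $|\lambda^0|+|\lambda^1|=1$. If $\mu^j>0$, then $|\lambda^j|>1/4$, so $\hat\lambda^j=\one_t$ for a site $t$ in the support of $\lambda$. Define $h_t\in\D$ by $h_t^{[t]}=\proj\E[Af\mid g_t]$. Then $f^j=h_t^{[t]}$ and $\tilde f^j=(H_th_t)^{[t]}$. By the second identity in (\ref{eq:readwrite}), there is thus a probability vector $\mu$, supported within the support of $\lambda$, such that
\begin{equation}\label{eq:meaning}
f'=\sum_t\lambda_th^{[t]},\quad\text{where}\quad h=U_\rho\sum_t\mu_tH_th_t,
\qquad\text{and}\qquad
\bar T=\sum_t\mu_tT(h_t).
\end{equation}

From now on, let $Y=Y_u$, and suppose that $(\phi,v,f)$ is within $\delta$ of $(\ell_\lambda,v',f')$. If $\lambda$ is a position, then the first identity in (\ref{eq:readwrite}) gives
\begin{equation}\label{eq:close}
\|h_t-h\|\le3\delta\quad\text{whenever }\lambda_t>0.
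\end{equation}

\emph{The test is not failed.} Suppose that $b\ge2$. Then $v'=-1$, so $\lambda=\one_0$ by Lemma~\ref{lem:clock}(a). By (\ref{eq:meaning}) we have $h=1$, and by (\ref{eq:close}) we have $\bar T\le9\delta\le\tau$. Hence $b\le1$, a contradiction.

So $b<2$. By Lemma~\ref{lem:clock}(b), $\lambda$ is a position. Thus $V(\lambda)=0$, and $T(h)\le\bar T+9\delta\le3\tau$.

\emph{The test is passed.} By Lemmas~\ref{lem:test} and~\ref{lem:correct} and (\ref{eq:wave}), there are $z\in\R^d$ and $c$ with $|c|=1$ such that
\begin{equation}\label{eq:decode}
\|h-ce_z\|\le3r_*\le0.03,
\qquad
\|C^mh-e_z\|\le2^{-m}.
\end{equation}
Put $z_t=a_tz$ for $t<L$, and $z_L=a_Lz+\alpha u$. Whenever $\lambda_t>0$, (\ref{eq:close}) and (\ref{eq:decode}) give
\[
\|H_th_t-e_{z_t}\|\le2(2^{-m}+3\cdot4^m\delta)+\zeta/2\le\zeta.
\]
Hence $\|h-\sum_t\mu_tU_\rho e_{z_t}\|\le\zeta$. Together with (\ref{eq:decode}), this shows that $|\ip{U_\rho e_{z_t}}{e_z}|\ge0.9$ for some $t$, and so $|\rho z_t-z|\le1/2$. Since $|z_t|\le(1-1/R)|z|+\alpha$, it follows that $|z|\le R$, and then that $|z_t|\le R$ for every $t$. By the choice of $\rho$,
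\begin{equation}\label{eq:mixture}
\Bigl\|h-\sum_t\mu_te_{z_t}\Bigr\|\le2\zeta.
\end{equation}
The vectors $z_t$ at adjacent sites differ by at most $R/L+\alpha\le2\alpha$. So $h$ is within $2\zeta+2\alpha$ of a wave, and $\bar T\le3(2\zeta+2\alpha+3\delta)\le\tau$. Therefore $b\le1$ and $v'=1$. By Lemma~\ref{lem:clock}(c), $\lambda=\one_L$.

\emph{The encoded vector.} Now $f'=h^{[L]}$, and (\ref{eq:mixture}) says that $\|h-e_{z_L}\|\le2\zeta$. Lemma~\ref{lem:correct}, with $r=2\zeta$, gives $\|C^mh-e_{z_L}\|\le6\zeta$. By (\ref{eq:decode}), $\|e_z-e_{z_L}\|\le7\zeta$. So (\ref{eq:wave}) gives
\[
|z/R-\alpha u|=|z-z_L|\le14\zeta\le\alpha/10.
\]
Finally, $\|f-e_z^{[L]}\|\le\delta+9\zeta\le1/10$.
\end{proof}

\subsection{Failing to agree}\label{sec:finish}

The last step adapts the hypercontractive bound of Bogdanov and Mossel (2011) on extracting common random bits from correlated sources; see also Canonne et al.\ (2015).

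\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formula $\psi$ has a satisfying assignment with $q_1=q_2$ and one with $q_1\ne q_2$. These differ in exactly one proposition. Exchanging the players if necessary, we may assume that there is $c\in\{\pm1\}$ such that $\psi$ holds whenever $q_2$ has the value $c$.

Take $\alpha$, $\delta$, and the family $G_{d,R}$ from Proposition~\ref{prop:magnify}, and let $\eta$ be given by Proposition~\ref{prop:compile}. For each $d$, put $R=30d/\alpha$ and $\Y=\{Y_u:u\in\{\pm d^{-1/2}\}^d\}$. Let $F_d$ be the frame that Proposition~\ref{prop:compile} gives for $G_{d,R}$, $\Y$, and $c$.

Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and obtain $u'$ by changing each sign independently with probability $\epsilon^2/2$. Then $u$ and $u'$ have correlation $1-\epsilon^2$, and $\E|u-u'|^2=2\epsilon^2$. Call the pair \emph{close} if $|u-u'|\le2\epsilon$. This happens with probability at least $1/2$. Our distribution is that of $(F_d,\pi^{Y_u},\pi^{Y_{u'}})$ conditional on the pair being close.

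A random hyperplane separates $u$ from $u'$ with probability equal to the angle between them as a fraction of a straight angle, which is at most $|u-u'|/2$. So these structures are $\epsilon$-ambiguous $\psi$-structures in which only $p_1$ is ambiguous. This proves (a).

For (b), fix a realization of the convention and a message. Player 1's strategy is then a function of $u$, and player 2's is a function of $u'$. Let $f_i$ be the last component of $\mathbf x_i(\sigma_i)$. Choose $y_i\in\R^d$ with $\|f_i-e_{y_i}^{[L]}\|\le1/8$ if there is such a vector, and put $y_i=0$ otherwise. Thus $y_1$ is a function of $u$ and $y_2$ is a function of $u'$.

Call $(u,u')$ \emph{good} if it is close and the two strategies form an $\eta$-equilibrium. For a good pair, Propositions~\ref{prop:compile} and~\ref{prop:magnify} give $z$ such that $|z/(30d)-u|\le1/10$ and both $f_1$ and $f_2$ are within $1/8$ of $e_z^{[L]}$. By (\ref{eq:wave}), $|y_i-z|\le1/2$, so $|y_1-y_2|\le1$.

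Divide $\R^d$ into cubes of side $2\sqrt d$ by a uniformly shifted grid. For a cube with center $o$, let $A_o$ be the set of $u$ such that $y_1(u)$ lies in the cube and $|o/(30d)-u|\le1/2$. Define $A_o'$ in the same way from $u'$ and $y_2$. For a good pair, the grid separates $y_1$ from $y_2$ with probability at most $|y_1-y_2|_1/(2\sqrt d)\le1/2$. If it does not, then the center $o$ of their cube is within $d+1/2$ of $z$. Since $|u-u'|\le1/10$, it follows that $u\in A_o$ and $u'\in A_o'$. So, before conditioning on closeness,
\[
\Pr(\text{good})\le2\,\E_{\text{grid}}\sum_o\Pr(u\in A_o,\ u'\in A_o').
\]

Any two points of $A_o$ differ in at most $d/4$ coordinates. By Hoeffding's inequality, $\Pr(A_o)\le e^{-d/8}$, and the same is true of $A_o'$. By (\ref{eq:hyper}), and since $1/(2-\epsilon^2)\ge1/2+\epsilon^2/4$,
\[
\Pr(u\in A_o,\ u'\in A_o')
\le\bigl(\Pr(A_o)\Pr(A_o')\bigr)^{1/(2-\epsilon^2)}
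\le e^{-\epsilon^2d/16}\sqrt{\Pr(A_o)\Pr(A_o')}.
\]
The sets $A_o$ are disjoint, as are the sets $A_o'$. So the square roots sum to at most $1$, by the Cauchy--Schwarz inequality, and $\Pr(\text{good})\le2e^{-\epsilon^2d/16}$. Conditioning on closeness at most doubles this. Summing over the $2^k$ messages and averaging over the lottery proves (b).
\end{proof}

\section{Different interpretations or different priors?}\label{sec:priors}

Halpern and Kets (2012) show that a structure with ambiguity and a common prior can be recast as one with a common interpretation and heterogeneous priors. Theorem~\ref{thm:main} can be recast in a similar way. Suppose that the interpretation is common, that each player knows only her own prior and measures regret by it, and that conventions take priors to strategies.

\begin{corollary}
There are $\eta>0$ and, for each $d$, a finite state space with information partitions and a common interpretation, such that the following holds in the investment game. For every $\epsilon\in(0,1/20]$ there is a distribution on pairs of priors under which every $k$-bit convention $\eta$-succeeds with probability at most $2^{k+2}e^{-\epsilon^2d/16}$. In each pair, the priors are within $\epsilon$ in total variation and give the same joint distribution of the players' signals.
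\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\psi$ a tautology. Take as states the triples consisting of a cell of $\Pi_1$ in $F_d$, a cell of $\Pi_2$, and a truth assignment. Player $i$ observes the $i$th component, and the third gives the common interpretation. Each interpretation $\pi$ over $F_d$ induces a prior $\nu^\pi$ on these triples, and regret under $\nu^\pi$ equals $\reg_i^\pi$. The priors $\nu^{\pi_1}$ and $\nu^{\pi_2}$ agree on the first two components, and their distance is at most $\nu(\pi_1\ne\pi_2)$. Composing a convention for priors with $\pi\mapsto\nu^\pi$ gives a convention for $F_d$ that succeeds just as often.
\end{proof}

\section{Discussion}\label{sec:discussion}

A small amount of ambiguity permits only a small amount of commonly believed disagreement, on any frame. We have shown that no such uniform guarantee holds for equilibrium play, even with two players, two actions, and one ambiguous proposition. In the investment game, it holds only under assumptions that make the players' effects on each other always equal or always opposite. Otherwise, an account of equilibrium as a convention that works on all frames needs more than approximate agreement about meaning.

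The theorem has limits. It is a worst-case result, the frames grow with $k$ and $1/\epsilon$, and we have not estimated their size or the value of $\eta$. It concerns players who do not know each other's interpretation. If both interpretations are commonly known, then the players can apply a selection rule to the true structure. The problem also disappears if one player may describe her entire interpretation, or if a mediator may dictate entire strategies. What the theorem rules out is a bound on the length of such messages that depends only on the game, the ambiguity, and the accuracy.

Two questions seem especially natural. One is whether the impossibility persists when the cells of the information partitions have bounded size. The other is how the necessary communication grows with the number of states.

\end{document}
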